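# GMRES CONVERGENCE AND THE EIGENVALUES OF NEARBY MATRICES, WITH APPLICATION TO INEXACT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can eigenvalues reveal about GMRES when the coefficient matrix $A$ is far from normal? We prove that for every nonsingular $A$, every right-hand side $b$, and every $0<\eta\le 1/2$, there is a complex rank-one modification $B$ of $A$, depending on $b$ and of relative size at most $\eta$, whose eigenvalues bound the entire convergence curve of the *original* system. The $k$th relative residual is at most $O(k\eta^{-1}\sqrt{1+\log\kappa(A)})$ times the usual polynomial minimax value on the spectrum of $B$, in every dimension. This gives two-sided bounds on the worst residual over all right-hand sides and all complex perturbations of norm at most $\varepsilon$. The lower bound uses the eigenvalues of these perturbed matrices, and the upper bound uses those for any larger radius $\delta<1/\|A^{-1}\|$. Both refer to the same step $k$, with factors polynomial in $k$ and $\|A\|/(\delta-\varepsilon)$. For a fixed right-hand side and step, a weighted version holds with factors that also involve the dimension. We apply these results to inexact preconditioners.

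**Key words.** GMRES, nonnormal matrices, eigenvalues, pseudospectra, perturbation theory, preconditioning

**AMS subject classifications.** 65F10, 65F08, 15A18, 47A55

## 1. Introduction

For a normal matrix, the worst-case behavior of the GMRES algorithm [17] reduces to polynomial approximation on the spectrum. For a nonnormal matrix, any nonincreasing convergence curve is compatible with any nonzero eigenvalues [12]. Preconditioners are nevertheless routinely designed and judged by the eigenvalues they produce. The standard rigorous alternatives use eigenvector conditioning, the field of values, or pseudospectra, and each can badly overestimate the residual [11].

Sifuentes, Embree, and Morgan [19] asked how far a perturbation $E$ of known norm can slow GMRES. Extending Trefethen's bound [22], they estimated the residual for $A+E$ by polynomial approximation on a pseudospectrum of $A$. Carr, de Sturler, and Embree [5] specialized this analysis to low-rank modifications of the identity, and Blechta [4] studied compact perturbations. These are upper bounds, and the pseudospectral one need not be close to attainable: a pseudospectrum merges the eigenvalues of all perturbed matrices, while GMRES meets only one such matrix at a time.

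Is it enough to examine the spectra of nearby matrices one at a time? We show that it is. Theorem 2.3 gives, for each $A$ and $b$, a single nearby matrix whose eigenvalues bound all GMRES residuals for $Ax=b$. The constant involves no eigenvectors, contour lengths, or dimension, and there is no additive error term. Theorem 3.2 then bounds the worst-case residual over a ball of perturbations from both sides by eigenvalue information, at the price of polynomial factors and an enlargement of the ball in the upper bound. Theorem 3.3 treats a given right-hand side and step. Up to factors that include $\sqrt n$, the residual norm equals that of a diagonal system built from the eigenvalues and left eigenvectors of a nearby matrix. Section 4 gives examples, and section 5 treats preconditioners.

Three lines of earlier work are related. First, Greenbaum and Strakoš [13] showed that every convergence curve is generated by some normal matrix, which need not be close to $A$. Duintjer Tebbens [8] used rank-one updates in the direction of $b$, which preserve Krylov subspaces, to accelerate GMRES. We use small updates of this kind.

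Second, a small perturbation can make the eigenvectors of any matrix moderately well conditioned. Davies [7] conjectured this and Banks, Kulkarni, Mukherjee, and Srivastava [3] proved it; see [6] for a deterministic construction and [18] for an application to GMRES. The resulting eigenvalue bounds concern the iteration for the *perturbed* matrix, whereas ours concern the original iteration.

Third, the bounds in [20] and the exact formulas in [15] account for the right-hand side, but they use the eigenvectors of $A$, which may be arbitrarily ill conditioned.

Throughout, matrices and perturbations are complex, arithmetic is exact, and the initial guess is zero. We write $\|\cdot\|$ for the 2-norm, $\sigma(\cdot)$ for the spectrum, $s_{\min}(A)=1/\|A^{-1}\|$, and $\kappa(A)=\|A\|\|A^{-1}\|$. Area measure is denoted by $da$, and $\log^+t=\max\{0,\log t\}$.

## 2. Eigenvalue bounds from a nearby matrix

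Let $A\in\mathbb C^{n\times n}$ be nonsingular and $\|b\|=1$. Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$, and let $\mathcal K_k(A,b)=\operatorname{span}\{b,\dots,A^{k-1}b\}$. The $k$th GMRES residual has norm

$$R_k(A,b)=\min_{v\in\mathcal K_k(A,b)}\|b-Av\|=\min_{p\in\Pi_k}\|p(A)b\|.$$

The convergence predicted by the eigenvalues of a matrix $B$ is

$$M_k(B)=\min_{p\in\Pi_k}\ \max_{\lambda\in\sigma(B)}|p(\lambda)|.$$

We seek $B$ near $A$ for which $M_k(B)$ controls $R_k(A,b)$. We first identify perturbations that barely affect GMRES, and then choose one of them to control the resolvent.

### 2.1. Rank-one perturbations along the right-hand side

Let $0<\eta\le1/2$. For $x\in\mathbb C^n$ with $\|x\|\le\eta$, put

$$T=I+bx^*,\qquad B=TA. \tag{2.1}$$

Since $Bv-Av$ is always a multiple of $b$, we have $\mathcal K_k(B,b)=\mathcal K_k(A,b)$ for every $k$. The identity

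$$T(b-Av)=(1+x^*b)b-Bv$$

then gives

$$\frac{1-\eta}{1+\eta}R_k(A,b)\le R_k(B,b)\le\frac{1+\eta}{1-\eta}R_k(A,b). \tag{2.2}$$

It also shows that, for $p\in\Pi_k$, the vector $(1+x^*b)T^{-1}p(B)b$ has the form $b-Av$ with $v\in\mathcal K_k(A,b)$. Hence

$$R_k(A,b)\le\tfrac32\|T^{-1}p(B)b\|,\qquad p\in\Pi_k. \tag{2.3}$$

Define the rational vector functions

$$y(z)=A(zI-A)^{-1}b,\qquad f(z)=A(zI-B)^{-1}b=\frac{y(z)}{1-x^*y(z)}. \tag{2.4}$$

The last equality follows from $(zI-B)(zI-A)^{-1}b=(1-x^*y(z))b$, and holds for every $x$. Since $T^{-1}=AB^{-1}$, every polynomial $p$ satisfies

$$T^{-1}p(B)b=\frac1{2\pi i}\int_\Gamma p(z)f(z)\,\frac{dz}{z}, \tag{2.5}$$

where $\Gamma$ encloses $\sigma(B)$ but not the origin.

### 2.2. Choosing the perturbation

We want $f$ to be large only near eigenvalues of $B$. The factor $dz/z$ suggests using the relative neighborhoods

$$\mathcal N(z,\rho)=\{ze^\omega:|\omega|<\rho\}.$$

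Set

$$L=10+\log\kappa(A),\qquad K=\frac{\sqrt{8eL}}{\eta}.$$

**Lemma 2.1.** *There is an $x$ with $\|x\|\le\eta$ for which*

$$\|f(z)\|\le K/\rho \tag{2.6}$$

*whenever $z\ne0$, $0<\rho\le\pi$, and $\mathcal N(z,\rho)$ contains no eigenvalue of $B$.*

*Proof.* On the annulus $\Omega=\{z:e^{-5}s_{\min}(A)<|z|<e^5\|A\|\}$, consider the probability measure

$$d\mu=\frac{da(z)}{2\pi L|z|^2}.$$

For all $x\in\mathbb C^n$, define

$$\Phi(x)=\int\log|1-x^*y|\,d\mu-\frac{2\|x\|^2}{\eta^2}.$$

The integrand is at most $\log(1+\|x\|)+\log(1+\|y\|)$, and the second term is integrable because $y$ is rational. Thus $\Phi$ is upper semicontinuous, by Fatou's lemma, and tends to $-\infty$ as $\|x\|\to\infty$. Let $x$ be a maximizer. Its value is finite, since $\Phi(0)=0$.

For a unit vector $u$ and $\zeta\in\mathbb C$,

$$1-(x-\bar\zeta u)^*y=(1-x^*y)(1+\zeta u^*f).$$

The inequality $\Phi(x-\bar\zeta u)\le\Phi(x)$ therefore reads

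$$\int\log|1+\zeta u^*f|\,d\mu\le\frac2{\eta^2}\Big(|\zeta|^2-2\operatorname{Re}(\zeta u^*x)\Big). \tag{2.7}$$

Average over $|\zeta|=t$. Jensen's formula gives

$$\int\log^+(t|u^*f|)\,d\mu\le\frac{2t^2}{\eta^2},\qquad t>0. \tag{2.8}$$

Here and below the order of integration can be exchanged, since the integrands have integrable upper bounds.

We next show that $\|x\|\le\eta$. For $h\ge0$ we have $h=\int_0^\infty\log^+(h/s)\,ds$. Split this integral at $s_0=2/\eta$, and for $s<s_0$ use

$$\log^+(h/s)\le\log^+(h/s_0)+\log(s_0/s).$$

Then (2.8) yields

$$\int|u^*f|\,d\mu\le s_0+\frac4{\eta^2s_0}=\frac4\eta. \tag{2.9}$$

For $c\in\mathbb C$, the mean of $\log|1+ce^{i\theta}|$ over $\theta$ is nonnegative. By the power series of the logarithm, the mean of $\cos\theta\,\log|1+ce^{i\theta}|$ is $\frac12\operatorname{Re}c$ if $|c|\le1$, and $\frac12\operatorname{Re}(1/c)$ otherwise. In both cases it is at least $-|c|/2$.

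If $x\neq0$, take $u=x/\|x\|$ and $\zeta=te^{i\theta}$ in (2.7), multiply by $1+\cos\theta$, and average. Using (2.9), we obtain

$$-\frac{2t}{\eta}\le\frac2{\eta^2}\big(t^2-t\|x\|\big).$$

Thus $\|x\|\le\eta+t$ for every $t>0$, as required.

It remains to prove (2.6). Suppose first that $s_{\min}(A)/4\le|z|\le4\|A\|$. Since $4e^\pi<e^5$, the set $\mathcal N(z,\rho)$ lies in $\Omega$. The exponential is injective on $|\omega|<\rho$, so this set has measure $\rho^2/(2L)$. The function $\omega\mapsto\log^+(t|u^*f(ze^\omega)|)$ is subharmonic on that disk. The mean value inequality and (2.8) give

$$\log^+(t|u^*f(z)|)\le\frac{4Lt^2}{\eta^2\rho^2}.$$

Taking $t=\eta\rho/\sqrt{8L}$ and maximizing over $u$ proves (2.6).

For all other $z$, a Neumann series gives $\|y(z)\|\le4/3$. Then $|1-x^*y(z)|\ge1/3$, and $\|f(z)\|\le4\le K/\pi$. ∎

### 2.3. Integrating over a lemniscate

Estimate (2.6) is a resolvent condition of Kreiss type; see [21] for such conditions on general domains. We convert it into a polynomial bound by taking $\Gamma$ in (2.5) to be a level curve of the polynomial itself. The cost then depends on the degree, rather than the number or arrangement of the eigenvalues.

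We use Koebe's one-quarter theorem [9]: if $\psi$ is holomorphic and injective on the disk of radius $t$ about $w$, its image contains the disk of radius $t|\psi'(w)|/4$ about $\psi(w)$.

**Lemma 2.2.** *Choose $x$ as in Lemma 2.1. If a polynomial $q$ of degree at most $k$ satisfies $|q|\le1$ on $\sigma(B)$ and $|q(0)|\ge4$, then*

$$\|T^{-1}q(B)b\|\le42\,kK.$$

*Proof.* The degree $d$ of $q$ is at least one. Fix $w$ with $2<|w|<3$ that is not a critical value of $q$. For each of the $d$ solutions of $q(z)=w$, let $\varphi_z$ be the branch of $q^{-1}$ with $\varphi_z(w)=z$. Let $t(z)$ be the largest $t\le1$ such that $\varphi_z$ is holomorphic on the open disk of radius $t$ about $w$.

That disk lies in $\{1<|w'|<4\}$, so $\varphi_z$ omits both $\sigma(B)$ and the origin. It is injective, being a right inverse of $q$. By Koebe's theorem, the image of $\log(\varphi_z/z)$ contains the disk about zero of radius

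$$\rho=\frac{t(z)}{4|zq'(z)|}.$$

The exponential is injective on this image, so $\rho\le\pi$. Moreover, $\mathcal N(z,\rho)$ contains no eigenvalue of $B$. Lemma 2.1 gives

$$\frac{\|f(z)\|}{|zq'(z)|}\le\frac{4K}{t(z)}. \tag{2.10}$$

Suppose $t(z)<1$. Then $\varphi_z$ has a singular point $w_0$ on the boundary of its disk. Since $\varphi_z$ is bounded, its cluster set at $w_0$ is a nonempty connected subset of the finite set $q^{-1}(w_0)$. Thus $\varphi_z$ has a limit $c$ there. We must have $q'(c)=0$, since otherwise the local inverse at $c$ would continue $\varphi_z$. In particular, $t(z)=|w-q(c)|$.

Let $m_c$ be the multiplicity of $c$ as a zero of $q'$. Branches associated with the same $c$ are defined on the same disk, and distinct branches take distinct values at every point of it. Since $q$ has local degree $m_c+1$ at $c$, there are at most $m_c+1$ such branches. Consequently,

$$\sum_{q(z)=w}\frac1{t(z)}\le d+\sum_{q'(c)=0}(m_c+1)\max\Big\{0,\frac1{|w-q(c)|}-1\Big\}. \tag{2.11}$$

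Each maximum has area integral $\pi$ over the plane, and $\sum_c(m_c+1)\le2(d-1)$. The annulus $2<|w|<3$ has area $5\pi$. Changing variables to $w=q(z)$ and using (2.10)–(2.11), we find

$$\int_2^3\int_{|q|=\tau}\|f(z)\|\frac{|dz|}{|z|}\,d\tau
=\int_{2<|w|<3}\ \sum_{q(z)=w}\frac{\|f(z)\|}{|zq'(z)|}\,da(w)
\le4\pi K(7d-2).$$

Choose $\tau\in(2,3)$, not the modulus of a critical value, for which the inner integral on the left is at most $28\pi kK$. The curve $|q|=\tau$ bounds the set $\{|q|<\tau\}$, which contains $\sigma(B)$ and whose closure omits the origin. Formula (2.5) on this curve gives the bound $3\cdot28\pi kK/(2\pi)=42kK$. ∎

These estimates combine to give our main result.

**Theorem 2.3.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, $\|b\|=1$, and $0<\eta\le1/2$. There is an $x\in\mathbb C^n$ with $\|x\|\le\eta$ such that $B=(I+bx^*)A$ satisfies (2.2) and, simultaneously for all $k\ge1$,*

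$$R_k(A,b)\le\frac{300\,k\sqrt{10+\log\kappa(A)}}{\eta}\ \min_{p\in\Pi_k}\ \max_{\lambda\in\sigma(B)}|p(\lambda)|. \tag{2.12}$$

*Proof.* Take $x$ from Lemma 2.1; it does not depend on $k$. If $M_k(B)\ge1/4$, the bound follows from $R_k(A,b)\le1$.

Otherwise let $p$ attain $M_k(B)$, choose $m\in(M_k(B),1/4)$, and apply Lemma 2.2 to $q=p/m$. By (2.3), $R_k(A,b)\le63\,kKm$. Let $m$ decrease to $M_k(B)$, and note that $63\sqrt{8e}<300$. ∎

The theorem places a limit on the phenomenon of [12]. A matrix can combine a favorable spectrum with slow convergence, but a small rank-one change then produces a matrix with almost the same convergence curve whose spectrum accounts for that slowness, up to the factor in (2.12).

## 3. Two-sided bounds for perturbed coefficient matrices

We now return to the question of [19].

### 3.1. The worst right-hand side

For $0\le\varepsilon<s_{\min}(A)$, define

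$$G_k(\varepsilon)=\sup_{\|E\|\le\varepsilon}\ \sup_{\|b\|=1}R_k(A+E,b),\qquad
S_k(\varepsilon)=\sup_{\|E\|\le\varepsilon}M_k(A+E).$$

The first is the best possible bound on the $k$th relative residual when only $A$ and $\varepsilon$ are known. The second involves only eigenvalues.

For the lower bound we use Ball's complex plank theorem [2]: given unit vectors $u_1,\dots,u_m$ in a complex Hilbert space, there is a unit vector $b$ with $|u_j^*b|\ge m^{-1/2}$ for every $j$.

**Lemma 3.1.** *For every nonsingular $B$ and $k\ge1$,*

$$\sup_{\|b\|=1}R_k(B,b)\ge\frac{M_k(B)}{\sqrt{2k+1}}.$$

*Proof.* The convex sets $\{p\in\Pi_k:|p(\lambda)|<M_k(B)\}$, for $\lambda\in\sigma(B)$, have empty intersection. Since $\Pi_k$ has real dimension $2k$, Helly's theorem gives eigenvalues $\lambda_1,\dots,\lambda_m$, with $m\le2k+1$, such that

$$\max_j|p(\lambda_j)|\ge M_k(B)\quad\text{for all }p\in\Pi_k.$$

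Let $u_j$ be corresponding unit left eigenvectors, and take $b$ from Ball's theorem. For every $p\in\Pi_k$,

$$\|p(B)b\|\ge\max_j|p(\lambda_j)|\,|u_j^*b|\ge M_k(B)/\sqrt m.\qquad∎$$

**Theorem 3.2.** *Let $0\le\varepsilon<\delta<s_{\min}(A)$, and put $\eta=(\delta-\varepsilon)/(2\|A\|)$. For every $k\ge1$,*

$$\frac{S_k(\varepsilon)}{\sqrt{2k+1}}\ \le\ G_k(\varepsilon)\ \le\ \frac{300\,k\sqrt{10+\log(1/\eta)}}{\eta}\,S_k(\delta). \tag{3.1}$$

*The inequalities remain valid if the perturbations in $S_k(\varepsilon)$ and $G_k(\varepsilon)$ are restricted to rank at most $m$, and those in $S_k(\delta)$ to rank at most $m+1$.*

*Proof.* The lower bound follows from Lemma 3.1. If $\|E\|\le\varepsilon$, then $\|A+E\|\le2\|A\|$ and $s_{\min}(A+E)\ge\delta-\varepsilon$, so $\kappa(A+E)\le1/\eta$. Apply Theorem 2.3 to $A+E$ and any unit $b$. The resulting matrix satisfies

$$B-A=E+bx^*(A+E).$$

This difference has norm at most $\varepsilon+2\eta\|A\|=\delta$ and rank at most $\operatorname{rank}E+1$. ∎

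The bound of [19, Thm. 2.3] also requires $\delta>\varepsilon$ and contains a factor $1/(\delta-\varepsilon)$. Its polynomial term is the right-hand side of

$$\sup_{\|E\|\le\delta}\ \min_{p\in\Pi_k}\ \max_{\lambda\in\sigma(A+E)}|p(\lambda)|
\ \le\
\min_{p\in\Pi_k}\ \sup_{\|E\|\le\delta}\ \max_{\lambda\in\sigma(A+E)}|p(\lambda)|,$$

while $S_k(\delta)$ is the left-hand side. Theorem 3.2 thus permits the minimum and supremum in the pseudospectral bound to be exchanged. After this exchange, the bound has a converse.

### 3.2. A given right-hand side

To bound a particular residual from below, we must weight the eigenvalues. For $\lambda\in\sigma(B)$, let $\beta_\lambda\in[0,1]$ be the norm of the orthogonal projection of $b$ onto the left eigenspace $\ker(B-\lambda I)^*$. Define

$$W_k(B,b)=\min_{p\in\Pi_k}\Big(\sum_{\lambda\in\sigma(B)}\beta_\lambda^2\,|p(\lambda)|^2\Big)^{1/2}.$$

This is the GMRES residual norm for the diagonal matrix of distinct eigenvalues of $B$, with right-hand side $(\beta_\lambda)$. Testing against left eigenvectors gives $\|p(B)b\|\ge\beta_\lambda|p(\lambda)|$. Hence, for every nonsingular $B$,

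$$W_k(B,b)\le\sqrt n\,R_k(B,b). \tag{3.2}$$

No reverse inequality holds in general, since $W_1=0$ for a Jordan block. One does hold after a small perturbation that the first $k$ steps of GMRES cannot detect.

**Theorem 3.3.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, $\|b\|=1$, $0<\eta\le1/2$, and $k\ge1$. There is a matrix $F$, depending on $b$ and $k$, with $\operatorname{rank}F\le1$ and $\|F\|\le\eta$, such that $A$ and $B=(I+F)A$ produce identical GMRES iterates for $b$ through step $k$, and*

$$\frac{W_k(B,b)}{\sqrt n}\ \le\ R_k(A,b)\ \le\ \frac{7\sqrt{n(10+\log\kappa(A))}}{\eta}\,W_k(B,b). \tag{3.3}$$

*Proof.* If $R_k(A,b)=0$, take $F=0$ and use (3.2). Otherwise let $w$ be the $k$th residual, normalized to unit length. Apply Lemma 2.1 to the pair $(A^*,w)$ to obtain $x$ and $f$, and set $F=xw^*$.

Since $w\perp A\mathcal K_k(A,b)$, the matrices $A$ and $B$ agree on $\mathcal K_k(A,b)$. Their iterates therefore agree through step $k$, and (3.2) gives the lower bound. The same orthogonality gives

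$$R_k(A,b)=w^*p(A)b=w^*p(B)b,\qquad p\in\Pi_k. \tag{3.4}$$

The matrix in Lemma 2.1 is now $(I+wx^*)A^*$, whose adjoint is $ABA^{-1}$. Thus

$$h(z):=w^*A(zI-B)^{-1}=f(\bar z)^*.$$

For $z$ near $\lambda\in\sigma(B)$, estimate (2.6) gives $\|h(z)\|\le K/|\log(z/\lambda)|$. Hence $h$ has at most a simple pole at $\lambda$, and its residue $g_\lambda^*$ has norm at most $K|\lambda|$. Taking residues in $h(z)(zI-B)=w^*A$ shows that $g_\lambda^*(\lambda I-B)=0$. It follows that

$$|g_\lambda^*b|\le K|\lambda|\beta_\lambda.$$

Finally, $w^*B=(1+w^*x)w^*A$. By (3.4) and the residue theorem,

$$R_k(A,b)=(1+w^*x)\,w^*AB^{-1}p(B)b=(1+w^*x)\sum_{\lambda\in\sigma(B)}\frac{p(\lambda)}{\lambda}\,g_\lambda^*b.$$

The modulus of this expression is at most $\frac32K\sum_\lambda\beta_\lambda|p(\lambda)|$. Apply the Cauchy–Schwarz inequality, minimize over $p$, and use $\frac32\sqrt{8e}<7$. ∎

Applying this theorem and (3.2) to $A+E$, as in the proof of Theorem 3.2, gives the corresponding perturbation bound.

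**Corollary 3.4.** *With $\varepsilon,\delta,\eta$ as in Theorem 3.2, every unit vector $b$ and every $k\ge1$ satisfy*

$$\frac1{\sqrt n}\sup_{\|E\|\le\varepsilon}W_k(A+E,b)\le\sup_{\|E\|\le\varepsilon}R_k(A+E,b)\le\frac{7\sqrt{n(10+\log(1/\eta))}}{\eta}\sup_{\|E\|\le\delta}W_k(A+E,b).$$

## 4. Two illustrative examples

The first example shows that the power of $\eta$ in Theorem 2.3 is optimal. Let $A=I+J$, where $J$ is the lower shift matrix of order $k+1$, and let $b$ be the first coordinate vector. The orthogonal complement of $A\mathcal K_k(A,b)$ is spanned by $(1,-1,1,\dots)^T$, so

$$R_k(A,b)=(k+1)^{-1/2}.$$

Take $k\ge5$ and $\eta=2^{-k}$, and let $B$ be any matrix with $\|B-A\|\le\eta\|A\|\le2\eta$. Since $J^{k+1}=0$, its eigenvalues satisfy

$$|\lambda-1|^{k+1}\le(1+2\eta)^{k+1}-1\le4(k+1)\eta.$$

The polynomial $(1-z)^k$ then gives $M_k(B)\le8(k+1)\eta$, and therefore

$$R_k(A,b)\ge\frac{M_k(B)}{8(k+1)^{3/2}\eta}.$$

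Here $k=\log_2(1/\eta)$ and $\kappa(A)\le2(k+1)$. Thus $\eta^{-1}$ in (2.12) cannot be replaced by $\eta^{-\alpha}$ with $\alpha<1$, even if we allow a higher power of $k$ and perturbations of any rank.

The second example shows how much the exchange of minimum and supremum can gain. Let $Z$ be the cyclic shift of order 32, and take

$$A=Z\oplus\begin{bmatrix}1&1\\0&1\end{bmatrix}\oplus I_{n-34},\qquad\varepsilon=0.1.$$

This matrix is not diagonalizable, and its field of values contains the origin. For every $\delta>\varepsilon$, its $\delta$-pseudospectrum contains the unit circle. By the maximum principle, the polynomial term in [19, Thm. 2.3] equals one at every step.

Now take $\varepsilon<\delta\le0.11$, $\delta<\rho<1$, and $\|E\|\le\delta$. Since $A-I$ has rank 32 and norm 2, the matrix $A+E-I$ has at most 32 singular values above $\delta$, and none above $2+\delta$. Weyl's inequality [14, Thm. 3.3.2] bounds the product of the $m$ largest eigenvalue moduli by the product of the $m$ largest singular values. Hence at most

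$$j=\left\lfloor\frac{32\log(1+2/\delta)}{\log(\rho/\delta)}\right\rfloor$$

eigenvalues of $A+E$ lie outside the disk $|z-1|\le\rho$. All have modulus at least $s_{\min}(A)-\delta>1/2$. Placing a root at each outlier and $k-j$ roots at 1 gives

$$S_k(\delta)\le5^j\rho^{k-j},\qquad k\ge j.$$

Conversely, if $n\ge k+35$, we can perturb the identity block to place $k+1$ equally spaced eigenvalues on $|z-1|=\varepsilon$. Discrete Parseval and the Cauchy–Schwarz inequality give $S_k(\varepsilon)\ge\varepsilon^k\sqrt{1-\varepsilon^2}$. Letting $\delta$ and $\rho$ approach $\varepsilon$, Theorem 3.2 yields

$$\lim_{k\to\infty}\Big(\sup_n G_k(\varepsilon)\Big)^{1/k}=0.1.$$

Such rates are familiar for low-rank modifications [16]. Here the exact rate follows from counting eigenvalues, in a case where the pseudospectral bound predicts no convergence.

## 5. Inexact preconditioning

Let $C=AM^{-1}$ be an ideally preconditioned matrix. A fixed implementation of relative accuracy $\varepsilon$ applies $M^{-1}(I+F)$ with $\|F\|\le\varepsilon$. The corresponding additive error $CF$ can greatly exceed $s_{\min}(C)$. Because Theorem 2.3 is multiplicative, it covers this situation with only logarithmic dependence on $\kappa(C)$.

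**Theorem 5.1.** *Let $C$ be nonsingular, $0\le\varepsilon<\delta<1$, and $\eta=(\delta-\varepsilon)/2$. Write $\widehat S_k(t)=\sup_{\|F\|\le t}M_k(C(I+F))$. For every $k\ge1$,*

$$\frac{\widehat S_k(\varepsilon)}{\sqrt{2k+1}}\le\sup_{\|F\|\le\varepsilon}\ \sup_{\|b\|=1}R_k(C(I+F),b)\le\frac{300\,k\sqrt{10+\log(\kappa(C)/\eta)}}{\eta}\,\widehat S_k(\delta).$$

*Proof.* Lemma 3.1 gives the lower bound. For the upper bound, apply Theorem 2.3 to $C(I+F)$, whose condition number is at most $\kappa(C)/\eta$. The resulting matrix is similar to $C(I+F)(I+bx^*)=C(I+F')$, where $\|F'\|\le\varepsilon+(1+\varepsilon)\eta\le\delta$. ∎

Thus a description of the spectrum by clusters and outliers, if it holds for every implementation of accuracy $\delta$, yields a GMRES bound for every implementation of accuracy $\varepsilon<\delta$. The outliers may vary with the implementation, and no estimate of eigenvectors is needed.

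To study one particular preconditioned matrix, it is convenient to avoid the maximization in Lemma 2.1. A random vector suffices if we accept a factor of $n$. The proof adapts the limiting area argument of [3].

**Theorem 5.2.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular, $\|b\|=1$, $0<\eta\le1/2$, and $0<\theta<1$. Draw $x$ uniformly from the ball of radius $\eta$ in $\mathbb C^n$, and set $B=(I+bx^*)A$. With probability at least $1-\theta$,*

$$R_k(A,b)\le\frac{3n}{\eta}\sqrt{\frac{10+\log\kappa(A)}{\theta}}\ M_k(B)\qquad\text{for all }k\ge1.$$

*Proof.* We use the notation of section 2. For a unit vector $u$, the variable $x^*u$ has density

$$\frac n{\pi\eta^2}\Big(1-\frac{|\zeta|^2}{\eta^2}\Big)^{n-1},\qquad|\zeta|<\eta.$$

For $z\in\Omega\setminus\sigma(A)$, take $u=y(z)/\|y(z)\|$. By (2.4), the event $\|f(z)\|>t$ confines $x^*u$ to a disk of radius $1/t$. Hence

$$\mathbb E\big[t^2\mu\{\|f\|>t\}\big]\le n/\eta^2.$$

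All eigenvalues of $B$ lie in $\Omega$. If $f$ has a multiple pole, then $t^2\mu\{\|f\|>t\}\to\infty$ as $t\to\infty$. Otherwise the limit is $Q/(2L)$, where

$$Q=\sum_{\lambda\in\sigma(B)}\|\operatorname{Res}_\lambda f\|^2/|\lambda|^2.$$

By Fatou's lemma, the poles are almost surely simple and $\mathbb EQ\le2Ln/\eta^2$. Markov's inequality gives $Q\le2Ln/(\theta\eta^2)$ with probability at least $1-\theta$.

Evaluating (2.5) by residues gives $\|T^{-1}p(B)b\|\le\sqrt{nQ}\max_{\sigma(B)}|p|$ for every polynomial $p$. The result follows from (2.3). ∎

These results apply to the approximate deflation preconditioner of [1, 10, 19],

$$M^{-1}=I-V_rV_r^*+V_rH_r^{-1}V_r^*,$$

built from an Arnoldi relation $AV_r=V_rH_r+h_{r+1,r}v_{r+1}e_r^*$ with $H_r$ invertible. It is the exact deflation preconditioner for $\widehat A=A-h_{r+1,r}v_{r+1}v_r^*$, and

$$AM^{-1}=\widehat AM^{-1}+h_{r+1,r}v_{r+1}e_r^*H_r^{-1}V_r^*.$$

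The last term has rank at most one and norm $\varepsilon=h_{r+1,r}\|e_r^*H_r^{-1}\|$. If $\varepsilon<\delta<s_{\min}(\widehat AM^{-1})$, Theorem 3.2 bounds convergence using only the spectra of perturbations of $\widehat AM^{-1}$ with rank at most two and norm at most $\delta$.

Theorem 5.2, applied to $AM^{-1}$, requires no accuracy of the deflation space at all. In [19, sect. 5], eigenvalue plots are used to interpret preconditioners for which the separation hypothesis of that paper could not be verified. After one random rank-one modification, such eigenvalues give a rigorous probabilistic bound for the unmodified iteration.

## 6. Conclusions

The eigenvalues of one nearby matrix bound the whole GMRES convergence curve of any nonsingular system, with a constant independent of dimension. Consequently, the worst effect of a perturbation on GMRES is described from both sides by the spectra of perturbed matrices, up to polynomial factors and a margin in the perturbation size.

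Several questions remain. We have not determined the best dependence on $k$ or $\kappa(A)$, and we give no efficient algorithm for the supremum $S_k(\delta)$. Our proofs use complex perturbations even when the data are real. Finally, the matrix in Theorem 2.3 serves all steps but gives only an upper bound, while the matrix in Theorem 3.3 gives both bounds at one step. It would be valuable to know whether one nearby spectrum, with one set of weights, can reproduce the entire curve up to polynomial factors.
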